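\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\N{\mathbf{N}}
\def\al{\alpha}
\def\be{\beta}
\def\ga{\gamma}
\def\de{\delta}
\def\ep{\epsilon}
\def\ka{\kappa}
\def\la{\lambda}
\def\La{\Lambda}
\def\si{\sigma}
\def\vt{\vartheta}
\def\II{\mathcal{I}}
\def\KK{\mathcal{K}}
\def\TT{\mathcal{T}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Corruption and botnet defense: universal dynamics and the failure of turnpikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $2d$-state mean-field game of corruption and botnet defense is shown to carry arbitrary dynamics, even under fast decisions, small discount and small interaction, if $d$ may be large and strategies may be tied or nearly tied in the absence of interaction. Every bounded orbit of a polynomial differential equation is, up to a time scale, an affine image of the unique (mixed) equilibrium of such a game from a suitable initial distribution. For one fixed game it is undecidable whether this equilibrium converges to a stationary one. Moreover, every inward-pointing Lipschitz flow on a ball is followed approximately by all equilibria of an open set of games. In particular, there is an open set of games with a single stationary solution, stable and almost free of infection, in which all equilibria from an open set of initial distributions have large epidemic waves.
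\end{abstract}

\section{Introduction}

Stationary mean-field games (MFG) of corruption and of botnet defense, with three and four states, were solved in \cite{KM15} and \cite{KB}. Kolokoltsov and Malafeyev \cite{KM16} merged them into a model with $2d$ states and used it to ask how stationary solutions are linked with time-dependent ones. They worked in the regimes of fast decisions, small discount and small interaction. Under explicit strict inequalities on the coefficients they constructed time-dependent solutions having a stationary solution as a turnpike. The programme was extended to larger networks in \cite{KK}.

Here we show that the model admits no general link of this kind, even in these three regimes. There are three results.

First, the model is exactly universal. For any decision rate and any positive discount, and with arbitrarily small interaction, each bounded orbit of a polynomial vector field is reproduced by the unique equilibrium of a suitable game from a suitable initial distribution. Consequently there is one game for which no algorithm decides, from the initial distribution, whether the equilibrium tends to a stationary solution (Theorem \ref{thexact}).

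Second, an approximate form of universality is robust and needs no selection of equilibria. Given an inward-pointing Lipschitz flow on a ball and a Lipschitz observable with values in $(0,1)$, there is an open set of games in which, away from the ends of the time interval, every equilibrium follows the flow and the infected fraction follows the observable (Theorem \ref{throbust}).

Third, a unique and stable stationary solution can be entirely misleading. On an open set of games it predicts less than $1\%$ of infected agents, while in every equilibrium from an open set of initial distributions the infected fraction keeps oscillating between about $50\%$ and more than $99\%$ (Theorem \ref{thwaves}).

In a general finite-state MFG, complicated dynamics can be inserted by hand through nonlinear costs or rates. Here the costs are constants and the only coupling is a small mass-action infection term. The complexity comes from the decisions: when several defense systems (or types of corrupt behavior) are equally attractive without interaction, a weak interaction determines the choice among them. All our examples use such ties or near ties, and $d$ depends on the dynamics to be realized.

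Section \ref{secmodel} recalls the model. In Section \ref{secexact} we solve exactly a family of games that contains the Lotka--Volterra equations. In Section \ref{secfast} we derive an effective equation for all equilibria of a second family. The theorems are stated and proved in Section \ref{secmain}.

Some bibliographical comments close this introduction.

Mean-field games go back to \cite{LL} and \cite{HMC}. Convergence to stationary solutions is known under monotonicity \cite{CLLP}, \cite{GMS}, for diffusive games with weakly monotone drift and small interaction \cite{CCDE}, and, in the sense of limit points, for discounted potential games \cite{Ho}. Uniqueness with distribution-dependent jump rates is obtained in \cite{CDF} for strongly monotone costs. Oscillating or non-convergent solutions of particular non-monotone games were found in \cite{Ci}, \cite{Mas} and \cite{DST}. The revision mechanism of the model is that of the perfect foresight dynamics of \cite{MM}.

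Realization of arbitrary dynamics is a classical theme in ecology \cite{Sm} and in optimal growth with heavy discounting \cite{BM}. Closest to our results are the approximate universality and the Turing completeness of replicator dynamics \cite{AFP1}, \cite{AFP2}. These concern a prescribed learning rule, whereas we must control all solutions of a forward-backward problem with optimizing agents. As in \cite{AFP1}, we use the reduction of polynomial systems to Lotka--Volterra form \cite{BG}. Undecidability for polynomial differential equations is known \cite{GBC}, \cite{CMP}; the version we need is derived below by the method of Richardson \cite{Ri}. Our uniqueness proof adapts the duality argument of \cite{LL}.

\section{The model}
\label{secmodel}

The states of an agent are $jS$ and $jI$, where $j$ runs over $d$ strategies and $\si\in\{S,I\}$ means susceptible or infected (senior or initial position for bureaucrats). A \emph{game} is given by the decision rate $\la>0$, the discount $\de>0$, recovery rates $q^j_+>0$, direct infection rates $q^j_->0$, interaction rates $\be_{ij}\ge0$ and costs $w^j_S<w^j_I$. For a distribution $x$ and a value function $g$ put $\La=\la+\de$ and
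\[
X_\si=\sum_jx_{j\si},\quad r_j=q^j_-+\sum_i\be_{ij}x_{iI},\quad G_\si=\min_jg(j\si),\quad z_j=g(jI)-g(jS).
\]
Let $\al_{j\si}(t)$ be the fraction of the agents of type $\si$ who prefer strategy $j$ at time $t$. The kinetic and HJB equations of \cite{KM16} are
\begin{equation}
\label{kin}
\begin{aligned}
\dot x_{jI}&=\la(\al_{jI}X_I-x_{jI})+r_jx_{jS}-q^j_+x_{jI},\\
\dot x_{jS}&=\la(\al_{jS}X_S-x_{jS})-r_jx_{jS}+q^j_+x_{jI},
\end{aligned}
\end{equation}
\begin{equation}
\label{hjb}
\begin{aligned}
&\dot g(jI)+\la(G_I-g(jI))-q^j_+z_j+w^j_I=\de g(jI),\\
&\dot g(jS)+\la(G_S-g(jS))+r_jz_j+w^j_S=\de g(jS).
\end{aligned}
\end{equation}
A \emph{solution}, or equilibrium, on $[0,T]$ is a triple $(x,g,\al)$, with $\al$ measurable, satisfying these equations and the consistency condition
\begin{equation}
\label{cons}
\al_{j\si}(t)>0\ \Longrightarrow\ g_t(j\si)=G_\si(t).
\end{equation}
The data are $x(0)$ and, if $T<\infty$, the terminal cost $g_T$. If $T=\infty$, we require $g$ to be bounded and omit all terminal terms below. Controls that agree almost everywhere are identified.

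A \emph{stationary solution} is a constant solution with $T=\infty$. As in \cite{KM16}, it is \emph{non-degenerate} if each minimum $G_\si$ is attained once, and \emph{stable} if $x$ is a stable fixed point of \eqref{kin} with $\al$ frozen. We write $[i(I),k(S)]$ for the control under which the infected choose $i$ and the susceptible choose $k$.

\begin{remark}
We allow indifferent agents to split between optimal strategies, so the pure controls of \cite{KM16} are a special case. Solutions then exist for all data (compare \cite{DGG}). Indeed, the controls form a convex weak$^*$ compact set. The maps $\al\mapsto x\mapsto g$ are continuous for locally uniform convergence of $x$ and $g$, since \eqref{kin} is affine in $\al$ and $\de>0$. Condition \eqref{cons} says that $\int e^{-t}\sum\al_{j\si}(g(j\si)-G_\si)\,dt=0$, so the best-response map has nonempty convex values and a closed graph. The Kakutani--Fan theorem applies.
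\end{remark}

Let $P^j_{\si\si'}(t,s)$ be the transition probabilities of the chain on $\{S,I\}$ with infection rate $r_j(\cdot)$ and recovery rate $q^j_+$. Variation of constants in \eqref{kin} gives
\begin{equation}
\label{forw}
x_{j\si}(s)=\sum_{\si'}\Big[\la\int_0^se^{-\la(s-u)}(\al_{j\si'}X_{\si'})(u)P^j_{\si'\si}(u,s)\,du+e^{-\la s}x_{j\si'}(0)P^j_{\si'\si}(0,s)\Big].
\end{equation}
If $j$ and $k$ have the same $q_+$, $w_S$ and $w_I$, subtraction of their equations \eqref{hjb} gives
\begin{equation}
\label{back}
\begin{aligned}
g_t(j\si)-g_t(k\si)={}&\int_t^Te^{-\La(s-t)}P^j_{\si S}(t,s)\,[(r_j-r_k)z_k](s)\,ds\\
&+e^{-\La(T-t)}\sum_{\si'}P^j_{\si\si'}(t,T)(g_T(j\si')-g_T(k\si')).
\end{aligned}
\end{equation}

We shall also compare $g$ with a constant vector $\bar g$. Let $\rho(t)$ be the residual (left side minus right side) of $\bar g$ in \eqref{hjb}, and let $f=g-\bar g$. We write $\osc$ for the maximum minus the minimum over all states.

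\begin{prop}
\label{propcomp}
(i) If $f_T=0$ or $T=\infty$, then $\sup|f|\le\sup|\rho|/\de$.

(ii) Let $\la\ge1$, $1/2\le q^j_+\le2$, $r_j\le K$ and $\osc\rho\le\varrho$. Then, for $t\le T-L$ and all $j,k,\si$,
\[
\osc f_t\le C\varrho,\qquad |f_t(j\si)-f_t(k\si)|\le C\varrho/\la.
\]
Here $C$ depends only on $K$, and $L$ depends only on $K$, $\la$ and a bound for $\osc f_T/\varrho$.
\end{prop}

\begin{proof}
The number $G_\si-\min_j\bar g(j\si)$ is a convex combination of the $f(j\si)$, with some measurable weights $\theta_{j\si}(t)$. Hence
\begin{equation}
\label{eqf}
-\dot f=A_tf-\de f+\rho,
\end{equation}
where $A_t$ generates the chain that is infected at rate $r_j$, recovers at rate $q^j_+$, and at rate $\la$ redraws its strategy from $\theta_{\cdot\si}(t)$. This gives (i).

For (ii), drive two copies of the chain by common Poisson clocks: infection attempts at rate $K$, sure recoveries at rate $1/2$ (further recoveries do no harm), and redrawing at rate $\la$. The copies merge during a unit interval if it contains no infection attempt, a sure recovery in its first half and a redrawing in its second half. This event has probability bounded below in terms of $K$. So $\osc f_t\le Ce^{-c(T-t)}\osc f_T+C\varrho$. Finally, by \eqref{eqf}, the difference $D=f(j\si)-f(k\si)$ satisfies $\dot D=\La D+O(\osc f+\varrho)$, which gives the second bound.
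\end{proof}

\section{Exactly solvable MFG problem}
\label{secexact}

Fix $\la,\de>0$, a number $R\ge3$ and a Lotka--Volterra system
\begin{equation}
\label{LV}
\dot U_i=U_i\Big(b_i+\sum_{k=1}^na_{ik}U_k\Big),\qquad i=1,\dots,n.
\end{equation}
Let $U$ be any solution that stays in $[3,R]^n$ for $t\ge0$. We shall realize $\hat U(t)=U(\nu t)$ for small $\nu>0$. In this section the positive constants $c,C$ do not depend on $\nu$, $T$ or $U$.

We use $d=5n+2$ strategies. These are a safe strategy $0$, a spare strategy $*$, the $2n$ working strategies $j=i\pm$, which form a set $J$, and $3n$ obsolete strategies, denoted by $i\in\{1,\dots,n\}$ and by $j'$ for $j\in J$. Nobody will choose an obsolete strategy. The infected fractions among their remaining users will store the state of \eqref{LV}.

Choose $K>R+\max_i(|b_i|+(R+1)\sum_k|a_{ik}|)$ and put
\[
\ga=\frac{\la}{16nR(\la+2)},\qquad Y_{i+}=2+\frac{x_{(i+)I}}{\ga},\qquad Y_{i-}=R+1-\frac{x_{(i-)I}}{\ga}.
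\]
The recovery rate is $1$ for $0$, $*$ and the working strategies. The other rates are as follows, where $j=i\pm$:
\begin{equation}
\label{rates}
\begin{aligned}
&r_0=1,\qquad r_*=1+\nu\sum_{k=1}^nx_{kI},\qquad r_j=r_*+\nu(x_{j'I}-x_{iI}),\\
&q^i_+=K\nu,\qquad r_i=\nu\Big[K(Y_{i+}-1)+b_i+\sum_{k:\,a_{ik}\ne0}a_{ik}Y_{k\,\sgn a_{ik}}\Big],\\
&q^{j'}_+=(K\pm1)\nu,\qquad r_{j'}=r_i\pm\nu(Y_j-1).
\end{aligned}
\end{equation}
Each infection rate is an affine function of the $x_{kI}$ with positive constant term and nonnegative coefficients of size $O(\nu)$. This defines $q_-$ and $\be$.

Define $(\bar g(kS),\bar g(kI))$ to be $(0,2)$ for $k=0$, to be $(1/(\la+2),1)$ for $k\in J\cup\{*\}$, and to be $(1,3)$ for obsolete $k$. Define the costs $w$ by requiring $\bar g$ to solve \eqref{hjb} at $\nu=0$. Then, with the rates taken at $\nu=0$,
\[
w^k_I-w^k_S=(\La+q^k_++q^k_-)(\bar g(kI)-\bar g(kS))-\la>0 .
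\]
If $T<\infty$, take $g_T=\bar g$.

The target values of $x_{jI}$ are
\[
\hat x_{i+}=\ga(\hat U_i-2),\qquad \hat x_{i-}=\ga(R+1-\hat U_i).
\]
They lie in $[\ga,\ga R]$ and have derivatives $O(\nu)$. The initial distribution $x^U$ gives each of the strategies $i$, $(i+)'$, $(i-)'$ the mass $m_0=1/(12n)$, of which the fraction $1/U_i(0)$ is susceptible. It has $x_{jI}=\hat x_j(0)$ for $j\in J$ and $x_{*I}=1/4$. The remaining mass is in the state $0S$.

Consider any solution starting from $x^U$. By Proposition \ref{propcomp}(i), $|g-\bar g|\le C\nu$, and then $|\dot g|\le C\nu$ by \eqref{hjb}. So for small $\nu$ the susceptible choose $0$, the infected choose within $J\cup\{*\}$, and $z_*\ge1/3$. Each obsolete strategy therefore has mass $m_0e^{-\la t}$. Since $\dot X_I\ge(X_S-1/4)-X_I$, we have $X_I\ge1/4$ at all times.

For obsolete $k$ let $Z_k=(x_{kS}+x_{kI})/x_{kS}$. By \eqref{kin},
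\[
\frac{d}{dt}\log Z_k=r_k-q^k_+(Z_k-1),
\]
so that $1\le Z_k\le C$ and $|\dot Z_k|\le C\nu$. For $j=i\pm$ put
\[
\Delta_j=(x_{jI}-\hat x_j)/\ga,\qquad e_j=\log Z_{j'}-\log Z_i .
\]
Then $Y_j=\hat U_i\pm\Delta_j$, and \eqref{LV}, \eqref{rates} yield
\begin{equation}
\label{eqZ}
\begin{aligned}
\frac{d}{dt}\log\frac{Z_i}{\hat U_i}&=\nu\Big[K\Delta_{i+}+\sum_{k:\,a_{ik}\ne0}|a_{ik}|\Delta_{k\,\sgn a_{ik}}\Big]+K\nu(\hat U_i-Z_i),\\
\dot e_j&=\nu\Delta_j\pm\nu(\hat U_i-Z_{j'})+K\nu(Z_i-Z_{j'}).
\end{aligned}
\end{equation}
Both differentiated quantities vanish at $t=0$.

Let $\II v(t)=\int_0^tv$ and $\|v\|^2=\int_0^Te^{-\La t}|v|^2dt$. By Young's inequality, $\|\II v\|\le2\|v\|/\La$. Let $\zeta$ be the vector of all the differences $Z_i-\hat U_i$ and $Z_{(i\pm)'}-\hat U_i$. Integrating \eqref{eqZ} gives $|\zeta|\le C\nu(|\II\Delta|+\II|\zeta|)$. Hence, for small $\nu$,
\begin{equation}
\label{estZ}
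\|\zeta\|\le C\nu\|\II\Delta\|,\qquad \|e-\nu\II\Delta\|\le C\nu^2\|\II\Delta\|.
\end{equation}

Next we construct a competing control that keeps $x_{jI}$ on target. Keeping $r_j(t)$ and $X_I(t)$ as in the given solution, define $y_j$ and $\hat\al_j$ for $j\in J$ by
\begin{equation}
\label{compet}
\dot y_j=\hat x_j-(\la+r_j)y_j,\quad y_j(0)=0,\qquad \la X_I\hat\al_j=\dot{\hat x}_j+(\la+1)\hat x_j-r_jy_j .
\end{equation}
For small $\nu$ we have $0\le y_j\le\hat x_j$, because $\dot y_j\le-\la\hat x_j<\dot{\hat x}_j$ whenever $y_j=\hat x_j$. Also $1\le r_j\le1+\nu$. Thus $0<\la X_I\hat\al_j\le(\la+2)\ga R$, and $\sum_J\hat\al_j\le1/2$. Giving the remaining weight to $*$, we obtain a probability vector. Since the actual control uses only minimizers of $g(\cdot I)$,
\begin{equation}
\label{opt}
\sum_{j\in J}(\al_{jI}-\hat\al_j)(g(jI)-g(*I))\le0 .
\end{equation}

By \eqref{compet}, the pair $(y_j,\hat x_j)$ solves the same linear equations as $(x_{jS},x_{jI})$, with the same initial values and with $\hat\al_j$ in place of $\al_{jI}$. Put $D_j=(x_{jS}-y_j)/\ga$. Then \eqref{forw} gives
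\[
\ga D_j(s)=\la\int_0^se^{-\la(s-t)}X_I(t)(\al_{jI}-\hat\al_j)(t)P^j_{IS}(t,s)\,dt .
\]
Multiply \eqref{opt} by $\la e^{-\de t}X_I(t)$, insert \eqref{back} with $k=*$, and integrate. Fubini's theorem gives
\[
\sum_{j\in J}\int_0^Te^{-\de s}D_j\,(r_j-r_*)z_*\,ds\le0.
\]
By \eqref{rates}, $r_j-r_*=\nu m_0e^{-\la s}(1/Z_i-1/Z_{j'})$ for $j=i\pm$. The last inequality therefore reads
\begin{equation}
\label{dual}
\sum_{j\in J}\int_0^Te^{-\La s}\omega_jD_je_j\,ds\le0,\qquad \omega_j=\frac{z_*}{Z_i}\int_0^1e^{-\theta e_j}d\theta .
\end{equation}
Here $c\le\omega_j\le C$ and $|\dot\omega_j|\le C\nu$, so $e^{-\La s}\omega_j$ is decreasing for small $\nu$.

On the other hand, $\dot D_j=\Delta_j-(\la+r_j)D_j$ and $D_j(0)=0$, that is,
\[
\II\Delta_j=D_j+(\la+1)\II D_j+\II[(r_j-1)D_j].
\]
Together with \eqref{estZ} this gives
\[
\|e-\nu D-\nu(\la+1)\II D\|\le C\nu^2\|D\|.
\]
As $2D_j\II D_j$ is the derivative of $(\II D_j)^2$, integration by parts shows that $\int e^{-\La s}\omega_jD_j\II D_j\,ds\ge0$. So \eqref{dual} implies $\nu(c-C\nu)\|D\|^2\le0$. For small $\nu$ we conclude that $D=0$, and hence $\Delta=0$ and $\zeta=0$.

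This determines the masses of all working and obsolete states, and hence all the rates $r_k(t)$ and the function $g$. By \eqref{kin} it also determines the inflows $\la X_I\al_{jI}$ for $j\in J$. The four remaining coordinates then solve a given linear system. So the solution is unique, and it exists by Remark 1.

Finally let $T=\infty$ and suppose that $U(t)$ converges. Then $\dot U\to0$, so the working masses and their inflows converge. The obsolete masses tend to $0$ and $\dot X_I=X_S-X_I+o(1)$, so $X_I\to1/2$. The pair $(x_{0S},x_{0I})$ solves a stable linear system with convergent source $\la X_S$, and $x_{*\si}$ is found by subtraction. Thus $x$, $\al$ and the rates converge. Since $\de>0$, so does $g$, and the limit is a stationary solution. These calculations establish the following.

\begin{prop}
\label{propexact}
For all sufficiently small $\nu$ the game \eqref{rates} has the following property. For every solution $U$ of \eqref{LV} staying in $[3,R]^n$ and every $T\le\infty$, there is exactly one MFG solution with $x(0)=x^U$ (and $g_T=\bar g$ if $T<\infty$). It satisfies
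\[
x_{(i+)I}(t)=\ga\,(U_i(\nu t)-2),\qquad i=1,\dots,n.
\]
For $T=\infty$ it converges to a stationary solution if $U(t)$ converges, and otherwise $x(t)$ has no limit.
\end{prop}

\section{MFG problem with fast decisions}
\label{secfast}

Let $B$ be the closed unit ball of $\R^n$. Let $F:B\to\R^n$ be Lipschitz with $F(\xi)\cdot\xi<0$ for $|\xi|=1$, and let $\Psi:B\to(0,1)$ be Lipschitz. Put $\psi=\Psi/(1-\Psi)$ and $p_0=\psi(0)$. The parameters are $\ka$, $\la$, $\de\in(0,1]$ and $\eta\in(0,\ka^8]$. We assume that
\[
\vt=\ka+1/\la
\]
is small enough in terms of $F$ and $\Psi$. In this section $c$, $C$ and $O(\cdot)$ depend only on $F$ and $\Psi$. Distributions are compared in the $\ell^1$ norm.

\medskip\noindent\emph{The game.}
Let $\Xi\subset B$ be a finite $\ka^4$-net containing $0$. Put $\Phi(\xi)=\xi+\ka F(\xi)$ if this vector is longer than $\ka^2$, and $\Phi(\xi)=0$ otherwise. For small $\ka$ the map $\Phi$ takes $B$ into $B$.

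The strategies are the pairs $j=(\xi_j,p_j)\in J=\Xi\times\psi(\Xi)$ and a repair strategy $0$, to which we give the label $\xi_0=0$. All recovery rates equal $1$. For $i,j\in J$ put
\begin{equation}
\label{game}
\begin{gathered}
q^0_-=p_0,\qquad q^j_-=p_j,\qquad \be_{ij}=\frac{\eta}{p_i}\,\ell_{ij},\\
\ell_{ij}=|\xi_j-\Phi(\xi_i)|^2+(p_j-\psi(\xi_i))^2,\\
w^0_S=1,\qquad w^0_I=2,\qquad w^j_S=\bar z(p_0-p_j),\qquad w^j_I=3.
\end{gathered}
\end{equation}
Interaction rates involving strategy $0$ vanish. The number $\bar z$ is defined by
\[
a_I=\frac{\La+p_0-1}{\La(\La+p_0+1)},\qquad a_S=\frac{\La-p_0+1}{\La(\La+p_0+1)},\qquad \bar z=\frac{3-\la a_I}{1+p_0+\de}.
\]
We have $a_I,a_S\in[1/(2\la),1/\la]$, $c\le\bar z\le3$ and $w^j_S<3$. Write $c_j=r_j-q^j_-$ for the interaction part of the infection rate. Substitution shows that the vector
\[
\bar g(jS)=0,\quad \bar g(jI)=\bar z\quad(j\in J),\qquad \bar g(0S)=a_S,\quad \bar g(0I)=\bar z-a_I
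\]
has residual $p_0\bar z+c_j\bar z$ at the states $jS$, $j\in J$, and $p_0\bar z$ at all other states.

We shall describe the mean label of the susceptible agents,
\begin{equation}
\label{mean}
m(t)=\frac{1}{X_S(t)}\sum_j\xi_jx_{jS}(t).
\end{equation}

\medskip\noindent\emph{Reductions.}
Consider any solution, with $\osc g_T\le M$, of the game \eqref{game} or of a game with sufficiently close coefficients. Several times we shall discard an initial or final interval whose length depends only on the game \eqref{game} and on $M$. After a final interval is discarded, the new endpoint is again called $T$.

The residual of $\bar g$ has oscillation $O(\eta)$. By Proposition \ref{propcomp}(ii) we may therefore assume that $f=g-\bar g$ satisfies
\begin{equation}
\label{apriori}
\osc f\le C\eta,\qquad |f(j\si)-f(k\si)|\le C\eta/\la .
\end{equation}
The last bound is smaller than $a_I$ and $a_S$. So the infected always choose $0$ and the susceptible choose within $J$. We write $\al_i=\al_{iS}$.

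As $\osc g$ is now bounded, we can take the perturbation of the coefficients so small, independently of $M$, that the equations of the unperturbed game hold with errors of total size at most $\eta^2/\la$. In \eqref{hjb} this is up to a term common to all states, which cancels in every difference. From now on all coefficients, as well as $c_j$ and $P^j$, refer to the unperturbed game. The errors are absorbed in the $O(\cdot)$ terms below.

Fix $j_0\in J$ and let $x^\circ$ be the invariant distribution under the control $[0(I),j_0(S)]$ with $\be=0$. We call the solution \emph{prepared} if $|x(0)-x^\circ|<\eta/\la$. We have $|\dot X_S|\le C$ and $\dot X_S\ge c-CX_S$. So $X_S\ge c$ for all $t$ in the prepared case, and for $t\ge1$ in general. In the general case we move the time origin to $1$.

Outside $[0,T]$, extend $X_S$ continuously by constants, let $\al$ be concentrated on $j_0$, and put $r_i=p_i$. Define the interval
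\[
\TT=\{t\in[0,T]:\ e^{-\la t}|x(0)-x^\circ|\le\eta/\la,\ \ e^{-\la(T-t)}\le\eta/\la\}.
\]
It starts at $0$ in the prepared case. The extension to negative times reproduces the initial term of \eqref{forw} up to $O(e^{-\la s}|x(0)-x^\circ|)$. Hence, for $i\in J$ and $\min\TT\le s\le T$,
\begin{equation}
\label{forw2}
x_{i\si}(s)=\la\int_{-\infty}^se^{-\la(s-u)}X_S(u)\al_i(u)P^i_{S\si}(u,s)\,du
\end{equation}
up to errors of total size $O(\eta/\la)$. Also $x_{0S}=O(1/\la)$ at these times, since $\dot x_{0S}\le C-\la x_{0S}$. The two-state chain satisfies
\begin{equation}
\label{short}
P^i_{SI}(u,s)=p_i(s-u)(1+O(\eta+s-u)),\qquad P^i_{SS}(u,s)=1+O(s-u).
\end{equation}
In particular, $c_j=O(\eta/\la)$ at these times.

\medskip\noindent\emph{The best response.}
Let $t\in\TT$ and let $j$ be optimal for the susceptible at time $t$. Compare it with $k=(\xi,p_j)$, where $\xi\in\Xi$ is arbitrary. In \eqref{back} we have $z_k=\bar z+O(\eta)$, and the terminal term is $O(\eta^2/\la^2)$. Insert \eqref{forw2} into $r_j-r_k=\sum_i(\be_{ij}-\be_{ik})x_{iI}$. This gives
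\begin{equation}
\label{br}
0\ge g_t(jS)-g_t(kS)=\frac{\bar z\eta}{\la^2}\Big[\int_\R\sum_i\tilde W_i(v)\,\al_i(u)\,(\ell_{ij}-\ell_{ik})\,dv+O(\eta)\Big],
\end{equation}
where $u=t+v/\la$ and
\[
\tilde W_i(v)=\la^2X_S(u)\int_{\max(t,u)}^\infty e^{-\La(s-t)-\la(s-u)}P^j_{SS}(t,s)\,\frac{P^i_{SI}(u,s)}{p_i}\,ds .
\]
These nonnegative weights do not depend on $k$. By \eqref{short}, $\tilde W_i(v)=X_S(t)\KK(v)+O(\vt e^{-|v|/2})$, where
\[
\KK(v)=\int_{\max(0,v)}^\infty(s-v)e^{v-2s}ds=
\begin{cases}e^{-v}/4,&v\ge0,\\ (1/4+|v|/2)\,e^{v},&v\le0.\end{cases}
\]
This is a probability density, and
\begin{equation}
\label{symbol}
\int\KK(v)e^{sv}dv=\frac{1}{(1-s)(1+s)^2},\qquad |\mathrm{Re}\,s|<1 .
\end{equation}
The factor $1-s$ comes from foresight. The two factors $1+s$ come from the delays in executing a decision and in being infected. The mean of $\KK$ is $-1$, so the delays prevail, and this will make the effective equation run forward in time.

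From now on we regard $\al$ as a function of the fast time $\tau=\la t$. Divide $\tilde W_i$ by $\int\sum_i\tilde W_i\al_i\,dv$. The normalized weights $W_i$ satisfy $|W_i(v)-\KK(v)|\le C\vt e^{-|v|/2}$. Put
\[
\bar\Phi=\int\sum_iW_i(v)\,\al_i(\tau+v)\,\Phi(\xi_i)\,dv\in B .
\]
The corresponding average of $\ell_{ij}-\ell_{ik}$ equals $|\xi_j-\bar\Phi|^2-|\xi-\bar\Phi|^2$. So \eqref{br} yields
\begin{equation}
\label{nearest}
|\xi_j-\bar\Phi|^2\le\min_{\xi\in\Xi}|\xi-\bar\Phi|^2+C\eta,\qquad\text{and hence}\qquad |\xi_j-\bar\Phi|\le C\ka^4 .
\end{equation}

\medskip\noindent\emph{The effective equation.}
For $\tau\in\R$ define
\[
b(\tau)=\sum_i\al_i(\tau)\Phi(\xi_i),\qquad y(\tau)=\int\KK(v)\,b(\tau+v)\,dv\in B .
\]
Let $\partial$ and the prime denote differentiation in $\tau$. By \eqref{symbol}, $(1-\partial)(1+\partial)^2y=b$ in the sense of distributions, that is, $(1-\partial-\partial^2)y'=b-y$. The roots $(-1\pm\sqrt5)/2$ of $1-s-s^2$ are not on the imaginary axis, and $y'$ is bounded. Therefore
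\begin{equation}
\label{green}
y'=\Gamma*(b-y),\qquad\text{where}\quad\int\Gamma=1,\quad |\Gamma(v)|\le e^{-3|v|/5}.
\end{equation}

Put
\[
e(\tau)=\max\{|\xi_i-y(\tau)|:\al_i(\tau)>0\}\le2,\qquad E(\tau)=\sup_{u\in\R}\,(\ka+e(u))\,e^{-|u-\tau|/4}.
\]
We have $|b-y|\le C(\ka+e)$. So \eqref{green} gives $|y'(\tau+v)|\le CE(\tau)e^{|v|/4}$, and consequently
\begin{equation}
\label{local}
|\xi_i-y(\tau)|+|\Phi(\xi_i)-y(\tau)|\le CE(\tau)e^{|v|/4}\qquad\text{if }\al_i(\tau+v)>0 .
\end{equation}
Since both families of weights have total mass one,
\[
\bar\Phi-y(\tau)=\int\sum_i(W_i(v)-\KK(v))\,\al_i(\tau+v)\,(\Phi(\xi_i)-y(\tau))\,dv=O(\vt E(\tau)).
\]
By \eqref{nearest}, $e(\tau)\le C\ka^4+C\vt E(\tau)$ for $\tau\in\la\TT$. Using $E(u)\le E(\tau)e^{|u-\tau|/4}$, we obtain
\[
E(\tau)\le C\ka+C\vt E(\tau)+3e^{-\mathrm{dist}(\tau)/4},
\]
where $\mathrm{dist}(\tau)$ is the distance from $\tau$ to the complement of $\la\TT$.

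Let $\tau_0=8\log(1/\ka)$. Where $\mathrm{dist}\ge\tau_0/2$, it follows that $E\le C\ka$, then that $e\le C\ka\vt$, and then that $b-y=\ka F(y)+O(\ka\vt)$. Insert this into \eqref{green}. The range $|v|>\tau_0/2$ contributes $O(\ka^2)$, and $F(y(\tau-v))-F(y(\tau))=O(\ka e^{|v|/4})$. Using also \eqref{forw2} and \eqref{local} to estimate $m$, we arrive at
\begin{equation}
\label{eff}
y'=\ka F(y)+O(\ka\vt),\qquad m(t)=y(\la t)+O(\vt)\qquad\text{where }\mathrm{dist}\ge\tau_0 .
\end{equation}

In the prepared case we can also locate the starting point. Let
\[
Z=\sup\{|\xi_i-\xi_{j_0}|\,e^{-\tau/16}:\ \tau\ge0,\ \al_i(\tau)>0\}\le2.
\]
The value of \eqref{symbol} at $s=1/16$ is $4096/4335<1$, and $\al$ is concentrated on $j_0$ at negative times. So by \eqref{nearest} the terms of the supremum with $\tau\in\la\TT$ are at most $C\ka+(4096/4335+C\vt)Z$. The other terms are at most $\ka$ if $T$ is large. Hence $Z\le C\ka$, and all labels used before $\tau_0$ are within $C\sqrt\ka$ of $\xi_{j_0}$. By \eqref{forw2},
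\begin{equation}
\label{start}
|m(t)-\xi_{j_0}|\le C\sqrt\vt,\qquad 0\le\la t\le\tau_0 .
\end{equation}

\medskip\noindent\emph{The infected fraction.}
Return to the time $t$, write $y$ for $y(\la t)$, and restrict to the interval where \eqref{eff} holds. Let $\mu=\eta/\la$. By \eqref{forw2}, \eqref{short} and \eqref{local},
\[
c_j=\mu(\hat c_j+O(\vt)),\qquad \hat c_j=X_S\,\big(|\xi_j-y|^2+(p_j-\psi(y))^2\big),\qquad j\in J.
\]
The residual of $\bar g$ now has oscillation $O(\mu)$. After discarding a final interval, Proposition \ref{propcomp}(ii) gives \eqref{apriori} with $\mu$ in place of $\eta$. Define $\zeta$ and $H_j$ by
\[
\mu\zeta=f(0I)-\min_{j\in J}f(jS),\qquad H_j=p_j\zeta+\bar z\hat c_j .
\]
Then $\zeta=O(1)$, and $f(jI)-f(jS)=\mu(\zeta+O(1/\la))$ for all strategies. Almost everywhere, the derivative of the minimum is the derivative of any minimizing term. So \eqref{hjb} gives, for optimal $j$,
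\begin{equation}
\label{zeta}
\dot\zeta=(1+\de)\zeta+H_j+O(\vt).
\end{equation}
In particular $\dot\zeta=O(1)$, and every $H_k$ is Lipschitz in $t$ with constant $C(1+\ka\la)=C\la\vt$.

For $j,k\in J$, the difference $D=g(jS)-g(kS)$ satisfies $\dot D=\La D-\mu(H_j-H_k+O(\vt))$. Thus $\La D=\mu(H_j-H_k+O(\vt))$, after one more final interval is discarded. Take $j$ optimal and $k=(\xi,\psi(\xi))$, with $\xi\in\Xi$ nearest to $y$. Then
\begin{equation}
\label{sandwich}
p_j\zeta\le H_j\le H_k+C\vt\le p_k\zeta+C\vt .
\end{equation}
So \eqref{zeta} takes the form $\dot\zeta=a(t)\zeta+O(\vt)$ with $a(t)\ge1$. Integrating backward, we get $\zeta=O(\vt)$ outside a final interval. Then \eqref{sandwich} gives $\hat c_j=O(\vt)$, so that $p_j=\psi(y)+O(\sqrt\vt)$ for every optimal $j$. By \eqref{forw2}, outside an initial interval,
\[
\dot X_I=(1-X_I)\psi(y)-X_I+O(\sqrt\vt)=(1+\psi(y))(\Psi(y)-X_I)+O(\sqrt\vt).
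\]
As $\Psi(y)$ is Lipschitz in $t$ with constant $C\ka\la$, it follows that, outside a further initial interval,
\begin{equation}
\label{prev}
X_I=\Psi(y)+O(\sqrt\vt+\ka\la).
\end{equation}
We collect the outcome.

\begin{prop}
\label{propfast}
Let $\vt$ be sufficiently small, $\de\in(0,1]$ and $0<\eta\le\ka^8$. The game \eqref{game} has a neighborhood in the space of coefficients with the following property. For every $M$ there is $L$ such that every solution of every game in this neighborhood, with $\osc g_T\le M$, satisfies \eqref{eff} and \eqref{prev} for $L\le t\le T-L$. A prepared solution with $T\ge L$ also satisfies \eqref{start}, and satisfies \eqref{eff} for $\tau_0/\la\le t\le T-L$.
\end{prop}

\section{Main results}
\label{secmain}

We begin with exact universality and its consequence for the link between stationary and time-dependent solutions.

\begin{theorem}
\label{thexact}
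Let $\la,\de,\ep>0$.

(a) Let $F$ be a polynomial vector field on $\R^n$ and let $\Omega\subset\R^n$ be bounded. There exist a game with the given $\la,\de$ and all $\be_{ij}\le\ep$, a terminal cost $\bar g$, a number $\nu>0$, an affine map $\Pi$ and a rational map $p\mapsto x^p$ with the following property. If the orbit $p(t)$, $t\ge0$, of $F$ from $p$ stays in $\Omega$, then for every $T\le\infty$ there is exactly one solution with $x(0)=x^p$ (and $g_T=\bar g$ if $T<\infty$), and
\[
\Pi(x(t))=p(\nu t)\qquad\text{for all }t.
\]

(b) Let $\la,\de$ be rational. There exist one game with rational coefficients, the given $\la,\de$ and all $\be_{ij}\le\ep$, and a computable sequence of rational distributions $x^a$, $a\in\N$, with the following properties. Exactly one infinite-horizon solution starts from each $x^a$. No algorithm decides, given $a$, whether this solution converges to a stationary solution.
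\end{theorem}

\begin{remark}
(i) Part (a) gives, for instance, exact Lorenz chaos. (ii) In (b), $x^a$ is a rational function of $a$. So the initial distributions from which some solution converges do not form a semialgebraic set: otherwise the corresponding set of integers $a$ would be finite or cofinite. Thus no criterion made of finitely many polynomial inequalities describes convergence, although such a system describes the stationary solutions. (iii) The construction uses exact ties and mixed controls, and we do not claim that it survives perturbation. The next two theorems do.
\end{remark}

\begin{proof}
(a) We use the reduction of \cite{BG}. After a translation we may assume that $\Omega$ lies in a compact box inside the open positive orthant. Each $\dot p_i/p_i$ is a Laurent polynomial in $p$. Let $U_1,U_2,\dots$ be the coordinates $p_i$ together with all nonconstant monomials of these Laurent polynomials. The logarithmic derivative of a monomial is a linear combination of the $\dot p_i/p_i$, so $U$ solves a system of the form \eqref{LV}. Multiplying $U$ by a constant puts its values in $[3,R]$ for some $R$. Proposition \ref{propexact} now gives (a). It also shows that the solution converges to a stationary one if and only if $p(t)$ converges. If $F$, $\la$, $\de$ are rational, all choices can be made rational.

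(b) By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $Q(a,u)$, $u=(u_1,\dots,u_k)$, such that the set
\[
\mathcal H=\{a\in\N:\ Q(a,u)=0\text{ for some }u\in\Z^k\}
\]
is undecidable. Choose an integer polynomial $M(a,u)$ with $M(a,u)\ge|\nabla_uQ(a,u')|^2$ whenever $|u'-u|_\infty\le1$. Put
\[
\mathcal E(u,\varpi)=Q(a,u)^2+M(a,u)\sum_i\sin^2(\varpi u_i).
\]
If $a\notin\mathcal H$, compare $u$ with the nearest integer point $u'$. We get
\[
1\le Q(a,u')^2\le2Q(a,u)^2+2M(a,u)|u-u'|^2\le2\mathcal E(u,\pi).
\]
If $a\in\mathcal H$, then $\mathcal E(u,\pi)\le1/16$ on some open box.

Following the idea of \cite{Ri}, set
\[
u_i(t)=t\sin t^{2i-1},\qquad \varpi(t)=2\int_0^t\sech s\,ds,\qquad h(t)=\exp\{t-4t\,\mathcal E(u(t),\varpi(t))\}.
\]
Since $\varpi(t)\to\pi$ exponentially fast, $\mathcal E(u(t),\varpi(t))-\mathcal E(u(t),\pi)\to0$. So $h$ is integrable if $a\notin\mathcal H$.

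For every open box and all large $N$, the curve $u(t)$ lies in the box during a subinterval of $[N,N+7]$ of length at least $cN^{1-2k}$. This follows by induction on the coordinates. On the interval already found for $u_1,\dots,u_{i-1}$, the phase $t^{2i-1}$ increases by more than $2\pi$. So $u_i$ sweeps $[-N,N]$, at speed at most $CN^{2i-1}$. If $a\in\mathcal H$, we thus have $h\ge e^{t/2}$ on such intervals. Hence $\theta(t)=\int_0^th$ is bounded if and only if $a\notin\mathcal H$.

Let $V(t)$ be the vector with components
\[
1,\ a,\ t,\ \sech t,\ \tanh t,\ \varpi,\ \sin t^{2i-1},\ \cos t^{2i-1},\ \sin(\varpi u_i),\ \cos(\varpi u_i),\ h .
\]
It solves a system $\dot V=\mathcal P(V)$ with an integer polynomial $\mathcal P$ independent of $a$. Its initial value is an integer vector, affine in $a$. Also $|V|\ge1$ and $|V|\to\infty$. The inverted vector $W=V/|V|^2$ therefore stays in the unit ball and tends to $0$, and
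\[
\dot W=|W|^2\mathcal P-2(W\cdot\mathcal P)W,\qquad \mathcal P=\mathcal P(W/|W|^2).
\]
Append the pair $(\cos\theta,\sin\theta)$, which rotates at the speed $h=W_h/|W|^2$, where $W_h$ is the component of $W$ corresponding to $h$. Multiply the resulting vector field by $|W|^{2\deg\mathcal P}$. This slows the motion down without changing the orbit, and gives a fixed polynomial field with integer coefficients. Its orbit from the rational point $(W(0),1,0)$ stays in the ball of radius $2$, and converges if and only if $a\notin\mathcal H$. It remains to apply (a) with $\Omega$ equal to this ball.
\end{proof}

For the robust result let $F$ and $\Psi$ be as in Section \ref{secfast}, let $\varphi_s$ be the flow of $F$, and let $m$ be the mean label \eqref{mean}.

\begin{theorem}
\label{throbust}
For every $\ep>0$ there are $\la_0,\ka_0>0$ such that the following holds for all $\la\ge\la_0$, $0<\de\le1$, $0<\ka\le\ka_0$ and $0<\eta\le\ka^8$. The game \eqref{game}, in which $\be_{ij}=O(\eta)$, has a neighborhood in the space of coefficients such that, for every $M$, there is $L$ with the following properties. They hold for every game in the neighborhood, every $T\le\infty$ and every solution with $\osc g_T\le M$.

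(a) For any initial distribution,
\[
\Big|m\Big(t+\frac{s}{\ka\la}\Big)-\varphi_s(m(t))\Big|\le\ep\qquad\text{if}\quad 0\le s\le\frac1\ep,\quad L\le t\le T-L-\frac{s}{\ka\la}.
\]

(b) If also $\ka\la\le\ka_0$, then $|X_I(t)-\Psi(m(t))|\le\ep$ for $L\le t\le T-L$.

(c) For every $\xi\in B$ there is a nonempty open set of initial distributions, with $|m(0)-\xi|\le\ep$, for which (a) holds with $t\ge0$ in place of $t\ge L$.
\end{theorem}

\begin{remark}
If $\Psi\equiv1/2$, then all $q^j_\pm$ equal $1$, the costs take the values $0,1,2,3$, and $\be_{ij}=\eta|\xi_j-\Phi(\xi_i)|^2$. None of these depends on $\la$ or $\de$. So, for a fixed $\ka$, the prescribed dynamics persist as $\la\to\infty$, $\de\to0$ and $\eta\to0$, in any order.
\end{remark}

\begin{proof}
We apply Proposition \ref{propfast}. By \eqref{eff} and Gronwall's lemma, the left side in (a) is at most $C\vt e^{Cs}$. Statement (b) follows from \eqref{eff} and \eqref{prev}. For (c), choose $j_0$ with $|\xi_{j_0}-\xi|\le\ka^4$ and take the prepared initial distributions. The initial interval in \eqref{start} has length $\ka\tau_0=O(\sqrt\ka)$ in the time $s$ of the flow. So the estimate in (a) extends to $t\ge0$, with the bound $C\sqrt\vt\,e^{Cs}$. It remains to take $\ka_0$ and $1/\la_0$ small.
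\end{proof}

Finally we show that uniqueness and stability of the stationary solution do not make it a turnpike.

\begin{theorem}
\label{thwaves}
For every $\ep\in(0,1/10)$ there are a nonempty open set of games, all with $\la>1/\ep$, $\de<\ep$ and $\be_{ij}<\ep$, a nonempty open set $\mathcal O$ of initial distributions, and a number $\Theta$, such that each of these games has the following properties.

(a) It has exactly one stationary solution. This solution is non-degenerate and stable, and has $X_I<\ep$.

(b) For every $M$ there is $L$ such that every solution with $x(0)\in\mathcal O$ and $\osc g_T\le M$ satisfies $X_I>1/2-\ep$ on $[L,T-L]$. On every subinterval of $[L,T-L]$ of length $\Theta$, the function $X_I$ takes values below $1/2+\ep$ and values above $1-\ep$.
\end{theorem}

\begin{remark}
This does not conflict with the turnpike theorem of \cite{KM16}. There one first fixes $q$ and $w$ so that one strategy is strictly best, and then takes $\be$ small. Here the advantages of the strategies in the absence of interaction are small compared with the effect of $\be$. So smallness of the interaction relative to the rates $\la$ and $q_\pm$ is not enough for a turnpike, even on open sets of coefficients.
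\end{remark}

\begin{proof}
Take $n=2$ and $F(\xi)=\chi_1(|\xi|)\xi+\chi_2(|\xi|)\xi^\perp$ with smooth $\chi_1,\chi_2$. Let $\chi_1=-1$ and $\chi_2=0$ near $0$, and let $\chi_2=1$ on $[1/8,1]$. Let $\chi_1$ be positive on $(1/4,1/2)$ and negative on $[0,1/4)\cup(1/2,1]$. Then $0$ is the only zero of $F$, and the circle $|\xi|=1/2$ is an attracting cycle of period $2\pi$. Choose $\Psi$ with $\Psi(0)=\ep/2$ and with range $[1/2,1-\ep/2]$ on this circle. Apply Theorem \ref{throbust} with an accuracy $\ep'$ much smaller than $\ep$, with $\la$ large, $\de<\ep$, $\ka\le\ka_0/\la$ and $\eta$ small.

To prove (b), take a thin closed annulus around the cycle. The map $\varphi_1$ sends it into its interior. Let $\mathcal O$ be given by Theorem \ref{throbust}(c) for a point of the cycle. If $\ep'$ is small enough, induction shows that $m$ lies in the annulus at all multiples of $1/(\ka\la)$ up to $T-L$, and stays near it in between. By Theorem \ref{throbust}(a), $m$ passes near every point of the cycle during each time interval of length $\Theta=2\pi/(\ka\la)$. Now use Theorem \ref{throbust}(b).

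To prove (a), take any stationary solution and let $A\subset J$ be the support of the control of the susceptible. Apply Section \ref{secfast} to this solution at large times. The function $y$ tends to a constant $y_\infty$, and $y'\to0$. By \eqref{eff} and \eqref{local}, $|F(y_\infty)|\le C\vt$ and $|\xi_i-y_\infty|\le C\ka$ for $i\in A$. So all these labels lie in the region where $F(\xi)=-\xi$.

Let $R=\max_A|\xi_i|$. As $t\to\infty$, the point $\bar\Phi$ approaches the convex hull of the $\Phi(\xi_i)$, $i\in A$. Hence \eqref{nearest} gives $R\le(1-\ka)R+C\ka^4$, and so $R\le C\ka^3\le\ka^2$. Then $\Phi(\xi_i)=0$ for $i\in A$, and \eqref{nearest} gives $R^2\le C\eta$. As $\Xi$ is finite, $R=0$ if $\eta$ is small enough.

Strategies outside $A\cup\{0\}$ carry no mass in a stationary solution. Therefore, using \eqref{forw2} and \eqref{short},
\[
c_j=\frac{\eta}{\la}\,N\,\big(|\xi_j|^2+(p_j-p_0)^2\big),\qquad N=\la\sum_{i\in A}\frac{x_{iI}}{p_i}\in[c,C].
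\]
This vanishes for $j^*=(0,p_0)$ and is positive for all other $j\in J$. With these rates and the unperturbed coefficients, the unique stationary solution of \eqref{hjb} is $g=\bar g+p_0\bar z/\de+f$, where $f$ vanishes on strategy $0$ and
\[
f(j\si)=\bar zc_j\int_0^\infty e^{-\La s}P^j_{\si S}(0,s)\,ds,\qquad j\in J.
\]
So the control $[0(I),j^*(S)]$ is strictly optimal, with a margin uniform in $N\in[c,C]$. Since $\de>0$, the stationary value function depends continuously on the coefficients and rates. The same control is therefore strictly optimal in all nearby games. Thus every stationary solution uses it.

Under this control, all fixed points of \eqref{kin} lie on the invariant face of the simplex formed by the four states of $0$ and $j^*$. In the unperturbed game $\be_{j^*j^*}=0$. So on this face \eqref{kin} is the linear equation of an irreducible Markov chain, and it has a unique fixed point, which is linearly stable. The eigenvalues transversal to the face are $-\la$ and $-\la-1-r_j$. Uniqueness and linear stability persist under small perturbations. At this fixed point $x_{j^*I}$ is bounded away from zero, so by the preceding computation the control is strictly optimal there. Hence it is a stationary solution. Finally $m=0$ at this solution, and Theorem \ref{throbust}(b) gives $X_I\le\ep/2+\ep'<\ep$.
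\end{proof}

\end{document}
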